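# Exact Hölder exponents for the quadratic kernel proximity in sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel function $\frac12(t-1)^2$ measures proximity by the Euclidean distance between $\sqrt{xs}$ and a target. It has no barrier term, so this measure stays finite on the boundary. In this paper we ask how well it determines the point $(x,s)$. We consider linear complementarity problems (LCP) with a sufficient matrix, which includes the positive semidefinite case. We first obtain a global error bound for each fixed attainable target, and then let the target vary. For a strictly feasible problem we find the exact Hölder exponent of $(x,s)$, as a function of $\sqrt{xs}$, near every feasible point. It is one of $0,\frac23,\frac45,\frac67,\dots$, or it is $1$; the value $0$ stands for nonuniqueness. In terms of the products $xs$, the exponent is one of $0,\frac13,\frac25,\frac37,\dots$, or it is $\frac12$ or $1$. We also determine which values occur in each dimension $n\ge3$.

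## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we study the linear complementarity problem

$$(P)\qquad s=Mx+q,\qquad x,s\ge0,\qquad xs=0 .$$

Products and square roots of vectors are componentwise, and $e$ is the all-one vector. Unless stated otherwise, $M$ is sufficient. Every positive semidefinite matrix, symmetric or not, has this property.

Interior-point methods (IPMs) control $(x,s)$ through the products $xs$. The full-Newton step infeasible IPM of Roos [14] was carried over to LCP by Mansouri et al. [8]. Kheirfam [5] derived its feasibility step from the kernel function $\phi(t)=\frac12(t-1)^2$ and introduced the associated proximity

$$\sigma(x,s;\mu)=\frac1{\sqrt2}\|e-v\|,\qquad v=\sqrt{xs/\mu}. \tag{1}$$

This measure is justified in [5] by the fact that it vanishes only at the $\mu$-center, but the analysis there uses the classical measure $\|v^{-1}-v\|$. Unlike that measure, (1) is defined on the whole feasible set. This suggests the following question.

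*If two feasible points have nearly the same vector $\sqrt{xs}$, how close must they be?*

The qualitative picture is well known. For a strictly feasible problem, each $w>0$ equals $xs$ at exactly one feasible point [6,9]. Target-following methods [4] rest on this fact. Allowing zero entries in $w$ gives the weighted complementarity problems of Potra [11,12], for which Chi, Gowda and Tao [2] gave conditions ensuring upper semicontinuous dependence of the solution set on the data. The closest quantitative results concern one target or one ray of targets. For positive semidefinite $M$, Mangasarian and Shiau [7] bounded the distance from a feasible point to the solution set by a multiple of $\sqrt{x^Ts}+x^Ts$. Stoer and Wechs [15] showed that the path $xs=tw$, with $w>0$ fixed, is analytic at $t=0$ in either $t$ or $\sqrt t$. Only the exponents $1$ and $\frac12$ appear in these results.

One might therefore expect that, when solutions are unique, $(x,s)$ is a Lipschitz function of $\sqrt{xs}$. We show that this fails already for a symmetric positive semidefinite matrix of order four. For strictly feasible problems we attach to each feasible point a *depth* $m\in\{0,1,2,\dots,\infty\}$. When $m$ is finite, the exact local exponent is

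$$\frac{2m}{2m+1}\ \text{ in terms of }\sqrt{xs},\qquad\qquad \frac{m}{2m+1}\ \text{ in terms of } xs .$$

Lipschitz dependence on $\sqrt{xs}$ holds precisely when $m=\infty$. In particular, if every weight vector has a unique solution, then that solution is a locally $\frac13$-Hölder function of the weights, and $\frac13$ cannot be improved. To our knowledge, neither this bound nor the classification was known.

The depth is the length of a chain of faces. This is analogous to facial reduction [1] and to its use in Sturm's error bounds for linear matrix inequalities [16]. Our faces are polyhedral, however, and a longer chain gives a better exponent.

Section 2 defines the exponents and the depth, and Section 3 collects the lemmas we need. The analysis is in Section 4, which ends with the main result, Theorem 14, and with an example showing that sufficiency cannot be weakened to the $P_0$ property. Section 5 concludes.

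## 2. The statement of the problem

We write $z=(x,s)\in\mathbb R^{2n}$. For a position $a\in\{1,\dots,2n\}$, let $\bar a=a\pm n$ be the other position of the same complementary pair. Put

$$\mathcal F=\{z\ge0: s=Mx+q\},\qquad \mathcal L=\{(x,Mx):x\in\mathbb R^n\},$$

$$W(z)=xs,\qquad U(z)=\sqrt{xs},\qquad S(u)=\{z\in\mathcal F:U(z)=u\}.$$

In this notation, $\|U(z)-\sqrt\mu\,e\|=\sqrt{2\mu}\,\sigma(x,s;\mu)$.

By Väliaho's theorem [17], $M$ is sufficient if and only if there is a $\kappa\ge0$ such that

$$\sum_{i=1}^n (h_ih_{\bar i})^-\le(1+4\kappa)\sum_{i=1}^n (h_ih_{\bar i})^+\qquad\text{for all }h\in\mathcal L, \tag{2}$$

where $t^\pm=\max\{\pm t,0\}$. The positive semidefinite case is $\kappa=0$. The interior point condition (IPC) says that $\mathcal F$ contains a positive vector.

**Lemma 1.** ([6], Chapter 4) *Under the IPC, the sets $\{z\in\mathcal F:x^Ts\le t\}$ are bounded, and every $w>0$ equals $W(z)$ for some $z\in\mathcal F$.*

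By taking limits, the last assertion extends to every $w\ge0$.

Fix $\hat z\in\mathcal F$ and $r>0$, and let $B=\{z\in\mathcal F:\|z-\hat z\|<r\}$. Define

$$\omega_U(\epsilon)=\sup\{\|z-z'\|:\ z,z'\in B,\ \|U(z)-U(z')\|\le\epsilon\},$$

and define $\omega_W$ in the same way with $W$. We say that *the exponent for $U$ at $\hat z$ is $\gamma$* if, for every sufficiently small $r$, the ratio $\omega_U(\epsilon)/\epsilon^\gamma$ stays between two positive constants as $\epsilon\to0$. The exponent for $W$ is defined likewise.

A nonzero $g\in\mathcal L$ is called *flat at $\hat z$* if

$$g_a\ne0\quad\Longrightarrow\quad g_{\bar a}=\hat z_{\bar a}=0 .$$

Moving from $\hat z$ along such a direction leaves all products unchanged, but it may violate nonnegativity at once. Starting from $I_0=\{a:g_a\neq0\}$, we put, for $j=0,1,\dots$,

$$E_j=\{z\in\mathcal F: z_{\bar a}=0\text{ for all }a\in I_j\},\qquad I_{j+1}=\{a\in I_j: z_a=0\text{ for all }z\in E_j\}. \tag{3}$$

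Thus $I_0\supseteq I_1\supseteq\cdots$ and $\hat z\in E_0\subseteq E_1\subseteq\cdots$. The *depth of $g$* is $\sup\{j:I_j\ne\emptyset\}$. The *depth $m(\hat z)$* is the least depth of a direction that is flat at $\hat z$. If there is no such direction, then $m(\hat z)=\infty$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the data and on the objects fixed in each statement.

## 3. Technical results

We start with two classical facts.

**Lemma 2.** (Hoffman [3]) *For matrices $A_1,A_2$ there is a constant $H$ such that, whenever $Q=\{y:A_1y\le b_1,\ A_2y=b_2\}$ is nonempty,*

$$\operatorname{dist}(z,Q)\le H\big(\|(A_1z-b_1)^+\|+\|A_2z-b_2\|\big)\qquad\text{for all }z.$$

An *elementary vector* of $\mathcal L$ is a nonzero vector of $\mathcal L$ with minimal support. Up to scaling there are finitely many of them.

**Lemma 3.** (Rockafellar [13]) *Every nonzero $h\in\mathcal L$ is a sum of at most $2n$ elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of $h$.*

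Take the longest term of this sum. It follows that there is a $c_0>0$, depending only on $M$, such that for each nonzero $h\in\mathcal L$ some nonzero $g\in\mathcal L$ satisfies

$$|h_a|\ge c_0\|h\|\qquad\text{whenever }g_a\ne0. \tag{4}$$

The next lemma applies the usual estimate for a scaled Newton direction [6] at the midpoint of two arbitrary nonnegative points. Because of the square root in $U$, no centrality assumption is needed.

**Lemma 4.** *Let $z,z'\ge0$ and $h=z'-z\in\mathcal L$. Put $y=\frac12(z+z')$, $\epsilon=\|U(z')-U(z)\|$ and $\Gamma=4(1+2\kappa)$. Then*

$$y_{\bar a}\,h_a^2\le\Gamma\epsilon^2y_a,\qquad a=1,\dots,2n. \tag{5}$$

**Proof.** Write $u=U(z)$ and $u'=U(z')$. For $i\le n$, direct expansion gives

$$y_{\bar i}h_i+y_ih_{\bar i}=W_i(z')-W_i(z)=(u_i'-u_i)(u_i'+u_i). \tag{6}$$

By the Cauchy–Schwarz inequality, $u_i+u_i'\le2\sqrt{y_iy_{\bar i}}$.

Put $d_a=h_a\sqrt{y_{\bar a}/y_a}$ if $y_ay_{\bar a}>0$, and $d_a=0$ otherwise. Since $y_a=0$ implies $h_a=0$, in all cases

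$$d_ad_{\bar a}=h_ah_{\bar a},\qquad y_{\bar a}h_a^2=d_a^2y_a,\qquad |d_i+d_{\bar i}|\le2|u_i'-u_i|.$$

In particular $h_ih_{\bar i}\le(u_i'-u_i)^2$, so (2) yields $\sum_ih_ih_{\bar i}\ge-4\kappa\epsilon^2$. Hence

$$\|d\|^2=\sum_{i=1}^n(d_i+d_{\bar i})^2-2\sum_{i=1}^nh_ih_{\bar i}\le\Gamma\epsilon^2,$$

and (5) follows. ∎

**Lemma 5.** *Let $g$ be flat at some point and have support $I_0$. For every $h\in\mathcal L$ and $a\in I_0$,*

$$|g_ah_{\bar a}|\le(1+4\kappa)\sum_{b\in I_0\setminus\{a\}}|g_bh_{\bar b}|.$$

**Proof.** Replacing $h$ by $-h$ if necessary, assume $g_ah_{\bar a}\le0$. Consider $g+th\in\mathcal L$ with $t>0$. In the pair containing $b\in I_0$, the product of its two entries is $tg_bh_{\bar b}+O(t^2)$. In every other pair it is $O(t^2)$. Apply (2), divide by $t$, and let $t\to0$. ∎

**Lemma 6.**

(i) *If $z\ne z'$ are in $\mathcal F$ and $W(z)=W(z')$, then $z'-z$ is flat at both points, and $W$ is constant on the segment joining them.*

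(ii) *Assume the IPC, and let $W$ be injective on a neighborhood of $y$ in $\mathcal F$. If $z^k\in\mathcal F$ and $W(z^k)\to W(y)$, then $z^k\to y$.*

**Proof.** By (5) with $\epsilon=0$, if $z_a\ne z'_a$ then $z_{\bar a}=z'_{\bar a}=0$. This proves (i).

In (ii), the sequence is bounded by Lemma 1. If it had a limit point $y'\ne y$, then by (i) $W$ would be constant on the segment from $y$ to $y'$. This contradicts injectivity near $y$. ∎

## 4. Analysis

### 4.1. Effect of fixing the target

We first show that the fractional exponents do not appear for a single target. For $u=0$ and $\kappa=0$, the following is the bound of [7] for feasible points. The use of Lemma 2 follows that paper.

**Theorem 7.** *If $S(u)\ne\emptyset$, there is a $C$ such that*

$$\operatorname{dist}(z,S(u))\le C\big(\|U(z)-u\|+\|U(z)-u\|^2\big)\qquad\text{for all }z\in\mathcal F.$$

**Proof.** Fix $z^*\in S(u)$, and put $h=z-z^*$ and $\epsilon=\|U(z)-u\|$. Let $A$ consist of

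- every position $a$ with $z^*_{\bar a}>0$, and
- one position of a smallest entry of $z$ in each pair where both entries of $z^*$ vanish.

For a position of the first kind, (5) gives $h_a^2\le C\epsilon^2(2z_a^*+|h_a|)$, so $|h_a|\le C(\epsilon+\epsilon^2)$. For a position of the second kind, $|h_a|=z_a\le\epsilon$.

The polyhedron $\{y\in\mathcal F:y_A=z^*_A\}$ contains $z^*$. It lies in $S(u)$, because in each pair either both entries are fixed or one is fixed at zero. There are finitely many possible sets $A$, so Lemma 2 completes the proof. ∎

We next consider the targets used in [5]. Given $\rho_p,\rho_d>0$, let

$$z^0=(\rho_pe,\rho_de),\qquad \mu^0=\rho_p\rho_d,\qquad r^0=s^0-Mx^0-q.$$

For $0<\nu\le1$, the perturbed problem $(P_\nu)$ has feasible set

$$\mathcal F_\nu=\{z\ge0:s-Mx-q=\nu r^0\}.$$

If $z^*$ solves $(P)$, then $\tilde z=\nu z^0+(1-\nu)z^*$ is a positive point of $\mathcal F_\nu$ with $\tilde x^T\tilde s\le C\nu$. By Lemmas 1 and 6, $(P_\nu)$ has a unique $\mu$-center for $\mu=\nu\mu^0$. We denote it by $z^\nu$.

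The proof of the next theorem uses estimates on the sizes of the variables, of the kind found in [10].

**Theorem 8.** *Let $(P)$ be solvable. There is a $C$ such that*

$$\|z-z^\nu\|\le C\big(\sqrt\mu\,\sigma+\mu\sigma^2\big),\qquad \mu=\nu\mu^0,\quad \sigma=\sigma(x,s;\mu),$$

*for all $\nu\in(0,1]$ and $z\in\mathcal F_\nu$, if and only if $(P)$ has exactly one solution.*

**Proof.** At $z=\tilde z$, the value of $\sigma$ stays bounded as $\nu\to0$. So the inequality forces $z^\nu\to z^*$ for every solution $z^*$, and the solution is unique.

Conversely, let $z^*$ be the only solution. Take $z\in\mathcal F_\nu$, put $\alpha=(x^Ts+\nu)^{1/2}$, and choose $A$ as in the previous proof. Then $z_A^*=0$ and $\|U(z)-U(\tilde z)\|\le C\alpha$.

If $z^*_{\bar a}>0$, then $\tilde z_{\bar a}\ge c$ and $\tilde z_a\le C\alpha^2$. Inequality (5) gives $(z_a-\tilde z_a)^2\le C\alpha^2(z_a+\tilde z_a)$, so $z_a\le C\alpha^2$. At the other positions of $A$ we have $z_a\le\alpha$. Since $\{y\in\mathcal F:y_A=0\}=\{z^*\}$, Lemma 2 yields

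$$\|z-z^*\|\le C(\alpha+\alpha^2). \tag{7}$$

Put $\epsilon=\|U(z)-\sqrt\mu\,e\|$. If $\epsilon\ge\sqrt\mu$, then $\alpha\le C\epsilon$ for both $z$ and $z^\nu$, and (7) proves the claim.

If $\epsilon<\sqrt\mu$, then (7) places both points within $C\sqrt\mu$ of $z^*$. Whenever $z_a^*=0$, we therefore have

$$z_a+z^\nu_a\le C\sqrt\mu,\qquad z^\nu_{\bar a}=\mu/z^\nu_a\ge c\sqrt\mu .$$

By (5), $|z_a-z^\nu_a|\le C\epsilon$ at all these positions. No nonzero $h\in\mathcal L$ vanishes at all of them, since $z^*+th$ would then solve $(P)$ for small $t$. Hence $\|z-z^\nu\|\le C\epsilon$. ∎

### 4.2. Upper bound for $\|z-z'\|$

From now on both points vary freely in $\mathcal F$. Our first bound needs neither the IPC nor uniqueness.

**Theorem 9.** *For each $R>0$ there is a $C$ with the following property. If $z,z'\in\mathcal F$ have norm at most $R$, then for some $u\ge0$,*

$$\operatorname{dist}(z,S(u))+\operatorname{dist}(z',S(u))\le C\|U(z)-U(z')\|^{2/3}.$$

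**Proof.** In the notation of Lemma 4, inequality (5) gives

$$\min\{y_{\bar a},|h_a|\}\le(\Gamma R\epsilon^2)^{1/3},\qquad a=1,\dots,2n .$$

For each $a$, select the linear function $y_{\bar a}$ or $h_a$ of $(z,z')$ that attains this minimum. Let $Q\subseteq\mathcal F\times\mathcal F$ be the polyhedron on which all selected functions vanish. There are finitely many selections. By (6), the two components of any point of $Q$ have the same image under $U$.

If $Q\neq\emptyset$, apply Lemma 2. If $Q=\emptyset$, compactness bounds $\epsilon$ below by a positive constant, and we may take $u=U(z)$. ∎

To pass from $U$ to $W$ we use

$$\|U(z)-U(z')\|^2\le\|W(z)-W(z')\|_1\le\sqrt n\,\|W(z)-W(z')\|. \tag{8}$$

We now bring in the depth.

**Lemma 10.** *Let $\hat z\in\mathcal F$ and $m=m(\hat z)$, and let $r$ be sufficiently small. There is a $C$ such that for all $z,z'\in B$:*

(i) *if $1\le m<\infty$, then $\|z-z'\|\le C\|U(z)-U(z')\|^{2m/(2m+1)}$;*

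(ii) *if $m=\infty$, then $\|z-z'\|\le C\|U(z)-U(z')\|$;*

(iii) *if $m=\infty$ and $\hat x+\hat s>0$, then $\|z-z'\|\le C\|W(z)-W(z')\|$.*

**Proof.** Take $r\le1$ such that every positive entry of $\hat z$ is at least $2r$, and put $R=\|\hat z\|+1$. By Lemma 2 there is an $H>0$ such that $\operatorname{dist}(y,E)\le H\|y_A\|$ for all $y\in\mathcal F$ and all nonempty faces $E=\{z\in\mathcal F:z_A=0\}$.

Let $z\neq z'$, use the notation of Lemma 4, and choose $g$ as in (4), with support $I_0$. By (4) and (5),

$$y_a\ge\frac{c_0}2\|h\|,\qquad y_{\bar a}\le\tau y_a\qquad(a\in I_0),\qquad\text{where }\ \tau=\frac{\Gamma\epsilon^2}{c_0^2\|h\|^2}. \tag{9}$$

If $\tau\ge\min\{r/R,1/H\}$, then $\|h\|\le C\epsilon$. Since $\|h\|\le2$, this implies the bounds in both (i) and (ii).

Suppose that $\tau<\min\{r/R,1/H\}$. For $a\in I_0$ we have $y_{\bar a}<y_a$, so $I_0$ cannot contain both positions of a pair. We also have $y_{\bar a}<r$, so $\hat z_{\bar a}=0$. Thus $g$ is flat at $\hat z$, and its depth is at least $m$.

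Consider the chain (3) of $g$. The entries indexed by $I_{j+1}$ vanish on $E_j$, so (9) gives

$$\|y_{I_{j+1}}\|\le\operatorname{dist}(y,E_j)\le H\Big(\sum_{a\in I_j}y_{\bar a}^2\Big)^{1/2}\le H\tau\|y_{I_j}\|.$$

For every finite $j\le m$, the set $I_j$ is nonempty, and therefore

$$\frac{c_0}2\|h\|\le\|y_{I_j}\|\le(H\tau)^jR .$$

If $m$ is finite, the choice $j=m$ gives $\|h\|^{2m+1}\le C\epsilon^{2m}$. If $m=\infty$, letting $j\to\infty$ gives a contradiction, so this case does not arise. This proves (i) and (ii).

For (iii), consider the linear map $T_y:\mathcal L\to\mathbb R^n$ given by $(T_yh)_i=y_{\bar i}h_i+y_ih_{\bar i}$. Suppose that $T_{\hat z}h=0$ with $h\ne0$. Since $\hat x+\hat s>0$, every product $h_ih_{\bar i}$ is nonpositive, and by (2) all these products vanish. The equation $T_{\hat z}h=0$ then shows that $h$ is flat at $\hat z$.

Using $\hat x+\hat s>0$ again, $\hat z$ is positive on the support of $h$. Hence $h$ has depth $0$, contrary to $m=\infty$. So $T_{\hat z}$ is injective, and $\|h\|\le C\|T_yh\|$ for all $y$ near $\hat z$. Now apply (6). ∎

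### 4.3. Lower bound for $\|z-z'\|$

**Lemma 11.** *Assume the IPC. Let $\hat z\in\mathcal F$ and $m=m(\hat z)$, and let $r$ be as in Lemma 10. There is a $c>0$ such that, for all small $\epsilon>0$:*

(i) *if $m=0$, then $W$ is not injective on $B$, so $\omega_U(\epsilon),\omega_W(\epsilon)\ge c$;*

(ii) *if $1\le m<\infty$, then $\omega_U(\epsilon)\ge c\epsilon^{2m/(2m+1)}$ and $\omega_W(\epsilon)\ge c\epsilon^{m/(2m+1)}$;*

(iii) *if $m=\infty$, then $\omega_U(\epsilon),\omega_W(\epsilon)\ge c\epsilon$; if in addition $\hat x_i=\hat s_i=0$ for some $i$, then $\omega_W(\epsilon)\ge c\sqrt\epsilon$.*

**Proof.** Let $m$ be finite, and let $g$ be a unit vector of depth $m$ that is flat at $\hat z$. For $0\le j\le m$, choose $y^j\in E_j\cap B$ that is positive on $I_j\setminus I_{j+1}$. Such a point exists by (3), because $E_j$ is convex and contains $\hat z$. For $0<t\le\frac14$ put

$$z=z(t)=\Big(1-\sum_{j=1}^mt^j\Big)y^0+\sum_{j=1}^mt^jy^j\in B .$$

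If $a\in I_j\setminus I_{j+1}$, then $y^l_a=0$ for $l<j$ and $y^l_{\bar a}=0$ for $l\le j$. Hence, with constants $\beta,C>0$ independent of $t$,

$$2\beta t^j\le z_a\le Ct^j,\qquad z_{\bar a}\le Ct\,z_a\qquad(a\in I_j\setminus I_{j+1}). \tag{10}$$

Moreover, $z_{\bar a}=0$ for $a\in I_m$. We take $\beta<r-\max_j\|y^j-\hat z\|$.

Then $z'=z+\beta t^mg$ lies in $B$. Only pairs meeting $I_0$ are changed, and in each of them only one entry. In the pair containing $a\in I_0$, the change in $U$ is

$$\sqrt{z_{\bar a}}\,\big|\sqrt{z'_a}-\sqrt{z_a}\big|\le\sqrt{z_{\bar a}/z_a}\;\beta t^m\le Ct^{m+1/2}.$$

If $m=0$, this change is zero, which proves (i). If $m\ge1$, we obtain the bound for $\omega_U$ in (ii), since $\|z'-z\|=\beta t^m$.

For $\omega_W$ we need a different second point. Let $m\ge1$, fix $a\in I_m$, and let $i$ be the index of its pair. For $\eta>0$, Lemma 1 provides $z''\in\mathcal F$ with

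$$W(z'')=W(z)+\eta e_i,$$

where $e_i$ is the $i$th unit vector. Put $h=z''-z$, and suppose that $\|h\|\le\beta t^m$.

For $b\in I_0\setminus\{a\}$ we have $z''_bz''_{\bar b}=z_bz_{\bar b}$ and $z_b''\ge z_b/2$. So by (10),

$$|h_{\bar b}|=\frac{z_{\bar b}|h_b|}{z''_b}\le Ct^{m+1}.$$

Lemma 5 now gives $z''_{\bar a}=h_{\bar a}\le Ct^{m+1}$. Since $z''_a\le Ct^m$, we conclude that $\eta\le C_1t^{2m+1}$, where $C_1$ does not depend on $t$ or $\eta$.

Consequently, the choice $\eta=2C_1t^{2m+1}$ forces $\|z''-z\|>\beta t^m$. It remains to check that $z''\in B$. As $t\to0$ we have $W(z'')\to W(y^0)$, and $W$ is injective on $B$ by Lemma 10. Thus $z''\to y^0$ by Lemma 6(ii), and (ii) is proved.

Finally, let $m=\infty$. By the IPC, $B$ contains a positive point. Both $U$ and $W$ are Lipschitz on a short feasible segment through that point, which gives the first two bounds in (iii).

If $\hat x_i=\hat s_i=0$, choose $z\in\mathcal F$ with $W(z)=W(\hat z)+\epsilon e_i$. By Lemmas 10 and 6(ii), $z\in B$ for small $\epsilon$. Moreover $\|z-\hat z\|\ge\max\{x_i,s_i\}\ge\sqrt\epsilon$. ∎

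### 4.4. Values for the depth

**Lemma 12.** *If $1\le m(\hat z)<\infty$, then $m(\hat z)\le n-3$.*

**Proof.** Let $g$ be flat at $\hat z$ with depth $m=m(\hat z)$. Once $I_{j+1}=I_j$, the chain (3) is stationary. So $I_j\setminus I_{j+1}\neq\emptyset$ for $0\le j\le m$. We show that the first and the last of these sets have at least two elements.

Suppose that $I_0\setminus I_1=\{a\}$. For $z\in E_1$, Lemma 5 applied to $h=z-\hat z$ gives $z_{\bar a}=0$. Hence $E_1=E_0$ and $I_2=I_1$, a contradiction.

Suppose that $I_m=\{a\}$, where we may assume $g_a>0$. Some $z\in E_{m-1}$ is positive on $I_0\setminus I_m$. For small $t>0$, the point $z+tg$ belongs to $E_{m-1}$ and is positive at $a$. This contradicts $a\in I_m$.

It follows that $n\ge|I_0|\ge2+(m-1)+2$. ∎

This bound is attained. For $n\ge4$, let $G$ be the positive definite tridiagonal matrix with diagonal entries $2$ and adjacent entries $1$. Put

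$$p_i=(-1)^i,\qquad \hat x=e_1+e_2,\qquad M_n=G^{-1}-\frac{G^{-1}pp^TG^{-1}}{p^TG^{-1}p},\qquad q=-M_n\hat x. \tag{11}$$

**Lemma 13.** *The matrix $M_n$ is symmetric positive semidefinite. Problem (11) satisfies the IPC, $W$ is injective on its feasible set, and its unique solution $\hat z=(\hat x,0)$ has depth $n-3$.*

**Proof.** By the Cauchy–Schwarz inequality, $M_n$ is positive semidefinite and its null space is spanned by $p$. The equation $s=M_nx+q$ is equivalent to

$$x=\hat x+Gs+\lambda p\ \text{ for some }\lambda\in\mathbb R,\qquad p^Ts=0. \tag{12}$$

For $1\le j\le n-1$, let $f^j=\sum_{l=1}^j(e_l+e_{l+1})$, so that $p^Tf^j=0$. The choice $s=f^{n-1}$, $\lambda=0$ proves the IPC.

A flat direction $(\xi,M_n\xi)$ satisfies $\xi^TM_n\xi=0$, so it is a multiple of $g=(p,0)$. This vector is flat exactly at the feasible points with $s=0$. At such a point $x_3=-\lambda$ and $x_4=\lambda$, so $\lambda=0$. Hence $E_0=\{\hat z\}$, and $W$ is injective by Lemma 6(i). Also $I_0=\{1,\dots,n\}$ and $I_1=\{3,\dots,n\}$.

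Suppose that $I_j=\{j+2,\dots,n\}$ with $1\le j\le n-4$. On $E_j$, (12) gives $x_i=\lambda p_i$ for $i\ge j+3$. Both signs occur among these $p_i$, so $\lambda=0$ and these entries vanish. On the other hand, $s=f^j$, $\lambda=0$ gives a point of $E_j$ with $x_{j+2}=1$. Thus $I_{j+1}=\{j+3,\dots,n\}$.

By induction, $I_{n-3}=\{n-1,n\}$. The choice $s=f^{n-3}$, $\lambda=p_n/2$ gives a point of $E_{n-3}$ with $x>0$. Therefore $I_{n-2}=\emptyset$. ∎

For $n=4$, the exponent $\frac23$ can be seen directly. By (12), for $t>0$ both

$$x=(1+3t,\,1+3t,\,t,\,0),\qquad x'=(1+2t,\,1+4t,\,0,\,t) \tag{13}$$

are feasible with $s=(t,t,0,0)$. Their distance is $2t$, while the vectors $\sqrt{xs}$ and $\sqrt{x's}$ differ by $O(t^{3/2})$.

### 4.5. The exponents

**Theorem 14.** *Let $M$ be sufficient, let $(P)$ satisfy the IPC, and let $\hat z\in\mathcal F$ have depth $m$.*

(a) *The exponents at $\hat z$ exist and are as follows.*

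| Case | Exponent for $U=\sqrt{xs}$ | Exponent for $W=xs$ |
|---|---|---|
| $m<\infty$ | $2m/(2m+1)$ | $m/(2m+1)$ |
| $m=\infty$ and $\hat x_i=\hat s_i=0$ for some $i$ | $1$ | $1/2$ |
| $m=\infty$ and $\hat x+\hat s>0$ | $1$ | $1$ |

*Moreover, $m\ge1$ if and only if $W$ is injective near $\hat z$.*

(b) *In dimension $n\ge3$, the set of exponents for $W$ that occur is exactly*

$$\Big\{\frac m{2m+1}:\ m=0,1,\dots,n-3\Big\}\cup\Big\{\frac12,\,1\Big\}.$$

*Each occurs at a solution of a problem with a symmetric positive semidefinite matrix.*

(c) *If $W$ is injective on $\mathcal F$, then on each bounded subset of $\mathcal F$,*

$$\|z-z'\|\le C\big\|\sqrt{xs}-\sqrt{x's'}\big\|^{2/3},\qquad \|z-z'\|\le C\|xs-x's'\|^{1/3}.$$

*For every $n\ge4$, both exponents are best possible.*

(d) *For linear optimization, that is, for $M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}$, the depth is always $0$ or $\infty$.*

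**Proof.** Part (a) follows from Lemmas 10 and 11 together with (8).

In (b), Lemma 12 excludes all other values. For $1\le m\le n-3$, take problem (11) of order $m+3$ and append independent pairs $s_i=x_i$. Flat directions vanish on these pairs, so the depth is unchanged. For $m=0$, append such pairs to the problem $s_1=s_2=x_1+x_2-1$, which has a segment of solutions. The last two rows of the table occur at the solution for $M=I$, with $q=0$ and $q=e$ respectively.

The inequalities in (c) follow from Theorem 9 and (8). The examples of depth $1$ just constructed have injective $W$, and they show sharpness.

In (d), the positions split into a primal and a dual group, with one member of each pair in each group. Both $\mathcal F$ and $\mathcal L$ are products over these groups. If some direction is flat at $\hat z$, then so is one of its two components, say the primal one. For that component, the face $E_0$ restricts only the dual variables. By the IPC, it contains a point whose primal variables are all positive. Hence $I_1=\emptyset$ and $m=0$. ∎

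We finally show that injectivity alone does not give a dimension-free exponent. Recall that a $P_0$-matrix is one whose principal minors are all nonnegative.

**Theorem 15.** *For each $k\ge1$ there is an LCP of order $4k+1$ with a $P_0$-matrix such that the IPC holds and $W$ is injective on $\mathcal F$, but near $w=0$ the inverse of $W$ is not Hölder continuous with any exponent greater than $2^{-k-1}$.*

**Proof.** Let block $0$ be a single pair with $s^{(0)}=x^{(0)}$. For $l=1,\dots,k$, let block $l$ consist of four pairs with

$$s^{(l)}=M_4(x^{(l)}-\hat x)+\xi_{l-1}e_1,$$

where $\xi_l$ denotes the last entry of $x^{(l)}$. The matrix is block triangular with positive semidefinite diagonal blocks, so it is a $P_0$-matrix. The IPC follows from Lemma 13.

Consider two feasible points with the same products. They agree in block $0$. Suppose that they first differ in block $l$. Lemma 6(i), applied to this block, gives $s^{(l)}=0$ at both points. Then $\xi_{l-1}=-p^Ts^{(l)}=0$, and Lemma 13 shows that they agree in block $l$ after all. So $W$ is injective.

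Given $\eta>0$, set $\xi_0=\sqrt\eta$ and define $\xi_l,t_l>0$ by

$$\frac{2\xi_l^2}{1+2\xi_l}=\xi_{l-1},\qquad t_l(1+3t_l)=\xi_l(1+4\xi_l).$$

Let $z$ have $x^{(0)}=0$ and

$$x^{(l)}=(1+3t_l,\,1+3t_l,\,t_l,\,0),\qquad s^{(l)}=(t_l,\,t_l,\,0,\,0).$$

Let $z'$ have $x^{(0)}=\xi_0$ and

$$x^{(l)}=(1+2\xi_l,\,1+4\xi_l,\,0,\,\xi_l),\qquad s^{(l)}=(\xi_l+\xi_{l-1},\,\xi_l,\,0,\,0).$$

Both points are feasible by (13), and both tend to the solution as $\eta\to0$. Their products agree outside block $0$, so $\|W(z)-W(z')\|=\eta$. Since $2\xi_l\ge\sqrt{2\xi_{l-1}}$, we get

$$\|z-z'\|\ge\xi_k\ge\tfrac12\,\eta^{2^{-k-1}}.\qquad ∎$$

## 5. Conclusion

For sufficient LCP, the proximity of the quadratic kernel gives an error bound at each fixed attainable target. For a solvable problem, it does so uniformly along the centers of the perturbed problems exactly when the solution is unique. Over all nearby targets of a strictly feasible problem, its accuracy is governed by the depth. The exponents $\frac23,\frac45,\frac67,\dots$ occur for symmetric positive semidefinite matrices, but never in linear optimization.

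These results concern accuracy and stability, and they do not change the iteration bound of [5]. The constants depend on the data, in particular through Hoffman's bound, and we have not tried to estimate them.
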